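# On the Optimal Geometry of Superposition: Closed-Form Global Minimizers of the ReLU Toy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The ReLU toy model of Elhage et al. (2022) is the standard account of how a network stores $n$ sparse features in $m<n$ dimensions. Its trained weights form antipodal pairs, triangles and pentagons, and later theory often assumes such shapes. Whether they minimize the loss has remained open, as has the request of Elhage et al. for a closed-form solution beyond two features in one dimension. We solve the model for all $m<n\le 2m$ when the activation probability is below an absolute constant. Every global minimizer consists of $n-m$ antipodal pairs and $2m-n$ monosemantic features on orthogonal lines, with explicit norms and biases. The constant does not depend on the dimension, so arbitrarily many features may be active at once. For unequal importances and frequencies, we show that at high sparsity the pairs form a minimum-cost matching. Finally, we prove that the regular pentagon is the unique global minimizer for five sufficiently sparse features in the plane.

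## 1 Introduction

The *superposition* hypothesis explains polysemantic neurons by proposing that a network represents more features than it has dimensions. Much of the evidence comes from the autoencoder $x\mapsto\mathrm{ReLU}(W^\top Wx+b)$ of Elhage et al. (2022). When it is trained on sparse inputs, the columns of $W$ arrange themselves into small polytopes in orthogonal subspaces. Elhage et al. compared these arrangements with solutions of the Thomson problem. They analyzed the case $n=2$, $m=1$, which McGrath took further in a comment on their article, and listed a more general closed-form solution among their open questions.

Cui et al. (2025) assume this geometry in order to study sparse autoencoders (SAEs). Their key observation is that a ReLU removes non-positive interference exactly when one feature is active, while co-active features shrink one another. We turn this observation on the model that produces the geometry, and ask: *which superposition actually minimizes the loss?*

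The observation suggests an answer in two steps. Inputs with one active feature should force non-positive interference. Among all such configurations, inputs with two active features should then select the one with the least shrinking. Two obstacles stand between this picture and an exact solution. In a wide model, typical inputs have many active features, so the expansion in the number of active features does not apply. Moreover, large simplices tie with antipodal pairs to leading order, so no uniform gap is available to absorb errors. We overcome both with a rank inequality that can be compared with the loss one output at a time.

We make three contributions.

- We find all global minimizers for $m<n\le2m$, under a sparsity condition that does not depend on $n$ or $m$. They consist of antipodal pairs and monosemantic features. Triangles and tetrahedra do not occur.
- For arbitrary importances and frequencies, we show that the same geometry is exactly optimal at high sparsity, and we determine which features share a direction.
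- For $(n,m)=(5,2)$, where positive interference is unavoidable, we prove global optimality of the regular pentagon.

## 2 Related Works

### 2.1 Toy Models of Superposition

The closest result is due to Chen et al. (2023). For $m=2$ and inputs with exactly one active feature, they show that several regular polygons are critical points, and that the pentagon is a nondegenerate one. Scherlis et al. (2022) solve a model with a quadratic activation. Ivanov et al. (2026) derive tight-frame structure from an assumption of capacity saturation. Cowsik et al. (2024) and Guo et al. (2026) study how the loss of large models scales, using symmetry assumptions or approximations. Basu Roy Chowdhury and Weiner (2026) bound the loss for power activations, and Ivanitskiy et al. (2026) prove support recovery for prescribed dictionaries.

Our results concern global minimizers of the original ReLU loss, at positive activation probability and with all weights and biases free.

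### 2.2 Configurations with Non-Positive Inner Products

At most $2m$ unit vectors in $\mathbb R^m$ can have pairwise non-positive inner products (Rankin, 1955), and such configurations split into orthogonal blocks (Kuperberg, 2007). Alcala et al. (2026) minimize a cross-entropy loss within this class. Bukh and Cox (2020) and Glazyrin and Park (2020) bound correlations by passing to the kernel of the Gram matrix.

We borrow this use of the kernel for our rank inequality. We do not assume non-positive inner products.

## 3 Preliminaries & Mathematical Formulations

**Notations.** Let $t_\pm=\max\{\pm t,0\}$. For $W\in\mathbb R^{m\times n}$ with columns $w_i$, put $G=W^\top W$ and $g_i=\|w_i\|^2$. For nonzero columns, put $\hat w_i=w_i/\|w_i\|$, $\rho_{ij}=\langle\hat w_i,\hat w_j\rangle$ and $a_{ij}=|\rho_{ij}|$. The letters $u,v$ denote independent uniform variables on $[0,1]$.

**Sparse features.** The features $x_1,\dots,x_n$ are independent. With probability $p_i>0$, the feature $x_i$ is *active* and uniform on $[0,1]$. With probability $q_i=1-p_i$ it is zero.

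**The toy model.** Given importances $I_i>0$, we minimize
$$\mathcal L(W,b)=\sum_{i=1}^nI_i\ell_i,\qquad \ell_i=\mathbb E\big(x_i-((Gx)_i+b_i)_+\big)^2$$
over $W\in\mathbb R^{m\times n}$ and $b\in\mathbb R^n$. The model is *uniform* if all $I_i=1$ and all $p_i=p$. We then write $q=1-p$.

**Digon codes.** Let $M$ be a matching, that is, a set of disjoint pairs of features. We call $W$ a *digon code* with matching $M$ if its columns are nonzero, $\rho_{ij}=-1$ for $\{i,j\}\in M$, and $\rho_{ij}=0$ for all other $i\ne j$. Unmatched features are monosemantic. A digon code with $n-m$ pairs exists exactly when $m\le n\le2m$.

## 4 Theoretical Results

Section 4.1 solves the uniform model for $n\le2m$. Section 4.2 allows unequal features, and Section 4.3 treats the pentagon. The proofs are in Appendix A.

### 4.1 Antipodal Pairs Are Globally Optimal in Every Dimension

The solution is expressed through two polynomials,
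$$A(s)=pq\Big(\frac13+\frac s2\Big)+p^2\Big(\frac1{12}+\frac s2+\frac{(1-s)^4}{24}\Big),$$
$$B(s)=q^2s^2+\frac{pq(1+s)^3}{3}+p^2\Big(\frac16+s^2-\frac{(1-s)^4}{12}\Big).$$

**Theorem 1 (Closed-Form Solution).** *There is an absolute constant $p_0>0$ such that the following holds in the uniform model with $p\le p_0$. The function $A^2/B$ has a unique maximizer $s^*$ on $[0,1]$. Put*
$$g^*=\frac{A(s^*)}{B(s^*)},\qquad b^*=s^*g^*,\qquad \lambda=\frac{2p}3-\frac{2A(s^*)^2}{B(s^*)}.$$
*Then for all $n>m$ and all $(W,b)$,*
$$\mathcal L(W,b)\ge(n-m)\lambda .$$
*Equality holds if and only if $W$ is a digon code with $n-m$ pairs, matched features have $(g_i,b_i)=(g^*,b^*)$, and unmatched features have $(g_i,b_i)=(1,0)$. For $n\le2m$, these are therefore exactly the global minimizers.*

Theorem 1 gives exact orthogonality at a fixed $p$, even when the expected number $pn$ of active features is large. For small $p$,
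$$g^*=1+\frac p8+O(p^2),\qquad b^*=\frac{5p^2}{48}+O(p^3),\qquad\lambda=\frac{p^2}3+O(p^3).$$
In this regime, the block geometry assumed by Cui et al. (2025) is thus a consequence of optimality.

**The cost of feature shrinking.** Take unit columns and zero biases. If two features with cosine $-a$ are the only active ones, each is shrunk, with mean squared error
$$\varphi(a)=\mathbb E\min\{u,av\}^2=\frac{a^2}3-\frac{a^3}6 .$$
Lemma 2 below shows that any $n$ nonzero vectors satisfy
$$\sum_{i\ne j}\psi(a_{ij})\ge n-\operatorname{rank}W,\qquad\text{where }\ \psi(a)=\frac{a^2}{1+a}.\tag{1}$$
Every orthogonal sum of regular simplices attains equality in (1). The tie is broken by the identity
$$\varphi(a)-\frac{\psi(a)}3=\frac{a^3(1-a)}{6(1+a)},\tag{2}$$
whose right side vanishes only at $a=0$ and $a=1$.

**Example 1 (Simplices Lose Narrowly).** For fixed $k$, a regular simplex of $k$ unit vectors with zero biases has loss
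$$k(k-1)\,\varphi\Big(\frac1{k-1}\Big)p^2+O(p^3)=\Big(\frac13+\frac{k-2}{6(k-1)^2}\Big)p^2+O(p^3).$$
For $(n,m)=(3,2)$, the triangle suggested by the Thomson problem costs about $3p^2/8$. One pair and one monosemantic feature cost about $p^2/3$. The gap tends to zero as $k\to\infty$, which is why Theorem 1 needs more than (1) and (2).

### 4.2 Unequal Features Form a Minimum-Cost Matching

Now let $p_i=\varepsilon f_i$. Let $\lambda_{ij}$ be the optimal loss for storing only features $i$ and $j$ in one dimension, and put $\beta_{ij}=(I_i+I_j)f_if_j$.

**Theorem 2 (Optimal Pairing).** *Fix $m<n\le2m$ and positive numbers $I_i,f_i$. For all sufficiently small $\varepsilon$,*
$$\min_{W,b}\mathcal L=\min_{|M|=n-m}\ \sum_{\{i,j\}\in M}\lambda_{ij},\qquad \lambda_{ij}=\frac{\beta_{ij}\varepsilon^2}6+O(\varepsilon^3).$$
*Every global minimizer is a digon code whose matching attains this minimum, and the matching determines all norms and biases. Unmatched features have $(g_i,b_i)=(1,0)$. A feature $i$ matched to $j$ has*
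$$g_i=1+\frac{p_j}8\Big(2-\frac{I_j}{I_i}\Big)+O(\varepsilon^2),\qquad b_i=\frac{p_ip_j}{48}\Big(2+\frac{3I_j}{I_i}\Big)+O(\varepsilon^3).\tag{3}$$

Theorem 2 reduces the nonconvex problem to a matching problem. Here the threshold on $\varepsilon$ may depend on $n$, the importances and the frequencies.

**Example 2 (Which Features Share a Direction).** If the frequencies are equal, the $2m-n$ most important features are monosemantic. If the importances are equal, the $2m-n$ most frequent features are monosemantic. In the latter case, the rarest feature is paired with the most frequent remaining one, the second rarest with the next, and so on. Both claims follow by exchanging features in $\sum_M\beta_{ij}$.

### 4.3 The Pentagon Is Globally Optimal

The best-known picture of superposition has five features in two dimensions. Some interference must then be positive, and the model has to filter it with negative biases. Put $V(k,s)=2+s+s^2-2k(1+s)$.

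**Theorem 3 (Optimality of the Pentagon).** *In the uniform model with $(n,m)=(5,2)$ and sufficiently small $p$, the global minimizer is unique up to orthogonal maps and relabeling. Its columns form a regular pentagon centered at the origin, and its biases are equal. As $p\to0$,*
$$g_i\to g_5=\frac{V(k,s_5)}{2(1-s_5)(1-k)},\qquad b_i\to-s_5g_5,$$
*where $k=\cos(2\pi/5)$ and $s_5$ is the unique root in $(0,k)$ of $2(k-s)^2V(k,s)=ks(1-s)^3$.*

Theorem 3 shows that the critical point found by Chen et al. (2023) is the limit of the global minimizers, and that the fivefold symmetry is exact at positive $p$. Numerically, $g_5\approx1.370$, $s_5g_5\approx0.282$ and $\mathcal L/p\to0.0791$. As a check, adding an unrepresented sixth feature gives the average one-feature loss $(0.0791+1/3)/6\approx0.06874$, which is the value they report.

## 5 Conclusion

We determined the global minimizers of the sparse ReLU toy model for up to twice as many features as dimensions, and for five features in the plane. In the first case, feature shrinking selects antipodal pairs over all other simplices.

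Our sparsity thresholds are not optimized, and the proofs would give values far below those used in experiments. Moderate sparsity and the other cases with $n>2m$ remain open. We also make no claim that gradient descent reaches a global minimizer.

## Appendix A: Proofs

The letters $c,C$ denote positive constants that may change from line to line.

### A.1 Common Tools

Define
$$H_g(t)=\mathbb E\big(u-(gu+t)_+\big)^2,\qquad Q(\delta,t)=\frac{\delta^2}3+\delta t+t^2\ \ge\ \frac{\delta^2+t^2}{16}.$$
With $N_i=b_i+\sum_{j\ne i}G_{ij}x_j$, conditioning on whether $x_i$ is active gives
$$\ell_i=q_i\,\mathbb E(N_i)_+^2+p_i\,\mathbb EH_{g_i}(N_i).\tag{4}$$

**Lemma 1.**

(a) *For $g>0$ and $\kappa_g=(g+1)/(3g^2)$, we have $H_g(t)\ge Q(g-1,t)-\kappa_gt_-^3$, with equality for $t\ge-g$. The gradient of $H$ in $(g,t)$ is locally Lipschitz on $g>0$.*

(b) *For $g\ge0$, we have $H_g(t)\ge c\min\{1,(g-1)^2+t^2\}$.*

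(c) *If the $Z_j$ are independent and centered, with total variance $\sigma^2$, then*
$$\mathbb E\Big|\mu+\sum_jZ_j\Big|^3\le2|\mu|^3+5\sigma^3+\sum_j\mathbb E|Z_j|^3 .$$

*Proof.* (a) Integration gives the equality. For $t\le-g$ we have $H_g(t)=1/3$. The stated lower bound is concave in $t$ on this range, with value $1/3$ and slope $0$ at $t=-g$. This proves the inequality, and shows that the two pieces of $H$ join with equal gradients.

(b) For $u\in[1/2,1]$, the error is at least $\min\{1/2,|(g-1)u+t|\}$. On a subinterval of length $1/8$, this affine function has at least half of its largest modulus on $[1/2,1]$. That modulus is at least $c(|g-1|+|t|)$.

(c) Add the $Z_j$ one at a time, using $|y+z|^3\le|y|^3+3y|y|z+3|y|z^2+|z|^3$. This gives the bound $|\mu|^3+3(|\mu|+\sigma)\sigma^2+\sum_j\mathbb E|Z_j|^3$. Finally, $3|\mu|\sigma^2\le|\mu|^3+2\sigma^3$. ∎

Suppose that all columns are nonzero. Let $P$ be the orthogonal projection onto the kernel of $\rho=(\rho_{ij})$, and put $\tau_i=P_{ii}$ and $\pi_{ij}=|P_{ij}|$. Define
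$$F_{ij}=\Big(2-\frac{\tau_i+\tau_j}2\Big)a_{ij}\pi_{ij}-\pi_{ij}^2,\qquad F_i=\sum_{j\ne i}F_{ij},\qquad E_i=\sum_{j\ne i}a_{ij}^2,\qquad\alpha_i=\max_{j\ne i}a_{ij}.$$

**Lemma 2 (Rank Inequality).**

(a) $\sum_iF_i\ge n-\operatorname{rank}W$.

(b) $F_{ij}\le\psi(a_{ij})$ *and* $F_{ij}\le(1-\tau_i/4)^2a_{ij}^2$. *In particular, (1) holds.*

(c) *If $E_i>0$ and $\theta_i=\alpha_i^2/E_i$, then $F_i\le E_i(1-\theta_i^2/128)$.*

*Proof.* (a) From $\rho P=0$ we get $\sum_{j\ne i}a_{ij}\pi_{ij}\ge\tau_i$. From $P^2=P$ we get $\sum_{j\ne i}\pi_{ij}^2=\tau_i(1-\tau_i)$. By symmetry in $i$ and $j$,
$$\sum_iF_i=\sum_i\Big[(2-\tau_i)\sum_{j\ne i}a_{ij}\pi_{ij}-\tau_i(1-\tau_i)\Big]\ge\sum_i\tau_i=n-\operatorname{rank}W.$$

(b) Since $\pi_{ij}^2\le\tau_i\tau_j$, we have $F_{ij}\le2a_{ij}\pi_{ij}-(1+a_{ij})\pi_{ij}^2$. Also $F_{ij}\le(2-\tau_i/2)a_{ij}\pi_{ij}-\pi_{ij}^2$. Maximize each bound over $\pi_{ij}$.

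(c) Define $\eta\ge0$ by
$$\eta E_i=E_i-F_i=\sum_{j\ne i}\Big[(a_{ij}-\pi_{ij})^2+a_{ij}\pi_{ij}\frac{\tau_i+\tau_j}2\Big].$$
As $\theta_i\le1$, we may assume $\eta\le\theta_i/8$. Choose $j$ with $a_{ij}=\alpha_i$. The first term gives $\pi_{ij}\ge\alpha_i/2$ and $\sum_{k\ne i}\pi_{ik}^2\le4E_i$. The second then gives $\tau_i+\tau_j\le4\eta/\theta_i\le1/2$. Hence $\tau_i\le2\tau_i(1-\tau_i)\le8E_i$, and
$$\theta_iE_i/4\le\pi_{ij}^2\le\tau_i\tau_j\le32E_i\eta/\theta_i .$$
Thus $\eta\ge\theta_i^2/128$. ∎

Next consider two features with $p_i=\varepsilon f_i$. Let $\Phi_a(g,t)$ be their loss when the cosine is $-a$, the squared norms are $g=(g_1,g_2)$ and the biases are $t=(t_1,t_2)$. Constants in the next lemma depend only on $I_1,I_2,f_1,f_2$.

**Lemma 3 (One Pair).** *Let $\varepsilon$ be sufficiently small.*

(a) *The problem in one dimension has a unique minimizer up to the sign of $W$. It is antipodal, its parameters $(g_i^*,b_i^*)$ satisfy (3), and $0\le\beta_{12}\varepsilon^2/6-\lambda_{12}\le C\varepsilon^3$.*

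(b) *Suppose $\varepsilon^{1/3}\le\eta\le c$, $|g_i-1|\le\eta$ and $1-a\le\eta$. For any $t$, put $s_i=t_i-b_i^*$. Then*
$$\begin{aligned}\Phi_a(g,t)\ge{}&\lambda_{12}-\big(\tfrac16+C\eta\big)\beta_{12}\varepsilon^2(1-a)\\&+\mathbf 1\{|s_1|,|s_2|\le\eta\}\sum_iI_i\Big[\tfrac12(s_i)_+^2+(1-C\eta)\,p_i\,Q(g_i-g_i^*,s_i)\Big].\end{aligned}$$

*Proof.* Put $\gamma=a\sqrt{g_1g_2}$ and $J(g,\gamma,t)=\mathbb EH_g(t-\gamma v)$. Near $a=1$ and the base point $(g,t)=(1,1,0,0)$, writing $j$ for the index other than $i$,
$$\Phi_a=\sum_iI_i\Big[q_iq_j(t_i)_+^2+p_iq_jH_{g_i}(t_i)+q_ip_j\frac{(t_i)_+^3}{3\gamma}+p_ip_jJ(g_i,\gamma,t_i)\Big].\tag{5}$$
The gradient of $J$ is locally Lipschitz. Integration gives $J(1,1,0)=1/6$ and $\nabla J(1,1,0)=(-1/4,\,1/6,\,-1/3)$. By Lemma 1(a), on the box of radius $2\eta$ about the base point,
$$\Phi_1=\sum_iI_i\big[q_iq_j(t_i)_+^2+p_iQ(g_i-1,t_i)\big]+\big(\text{a function with }C\varepsilon\eta\text{-Lipschitz gradient}\big).\tag{6}$$
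So $\Phi_1$ is $c\varepsilon$-strongly convex on this box.

(a) The base point has loss $\beta_{12}\varepsilon^2/6$. By Lemma 1(b), applied to inputs with one active feature, any parameters that do as well lie within $C\sqrt\varepsilon$ of it. They are antipodal, since cosine $+1$ would cost at least $c\varepsilon$. Thus a unique minimizer exists. The gradient at the base point is $O(\varepsilon^2)$, so the minimizer is at distance $O(\varepsilon)$ and gains $O(\varepsilon^3)$.

With $\delta_i=g_i-1$, the stationarity equations are
$$\frac{2q_iq_j(t_i)_+}{p_i}+\delta_i+2t_i=\frac{p_j}3+O(\varepsilon^2),\qquad\frac{2\delta_i}3+t_i=\frac{p_j}{12}\Big(2-\frac{I_j}{I_i}\Big)+O(\varepsilon^2).$$
Eliminating $\delta_i$ gives
$$\frac{2q_iq_j(t_i)_+}{p_i}+\frac{t_i}2=\frac{p_j}{24}\Big(2+\frac{3I_j}{I_i}\Big)+O(\varepsilon^2).$$
Hence $b_i^*>0$, and (3) follows.

(b) If some $|s_i|>\eta$, then Lemma 1(b) gives $\Phi_a\ge c\varepsilon\eta^2\ge\lambda_{12}$. Otherwise, differentiate (5) in $a$. The third term decreases in $a$, so
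$$\Phi_1-\Phi_a\le(1/6+C\eta)\beta_{12}\varepsilon^2(1-a).$$
Now expand (6) about the minimizer, where the gradient vanishes. For the first term, use $t_+^2-b^2-2b(t-b)\ge(t-b)_+^2$, which holds because $b=b_i^*\ge0$. ∎

### A.2 Proofs Related to Section 4.1

In this subsection $p$ is small, all constants are absolute, and $o(1)$ tends to zero with $p$ uniformly in $n,m,W,b$. We take $\lambda$ to be the optimal loss of one pair, so that $p^2/3-Cp^3\le\lambda\le p^2/3$. Its closed form is verified at the end.

Lemmas 4–7 assume that **$\ell_i\le\lambda$ for every $i$**. Write $\delta_i=g_i-1$, $\mu_i=\mathbb EN_i$ and
$$\sigma_i^2=\operatorname{Var}N_i=\Big(\frac p3-\frac{p^2}4\Big)\sum_{j\ne i}G_{ij}^2 .$$

**Lemma 4.** *We have $|\delta_i|,|\mu_i|,\sigma_i\le C\sqrt p$ and $E_i\le C$. Also $\rho_{ij}\le1/2$ for $i\ne j$.*

*Proof.* By (4) and Lemma 1(b), $\mathbb E\min\{1,\delta_i^2+N_i^2\}\le Cp$. This bounds every $\delta_i$, so $|G_{ij}|\le2$.

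Let $x'$ be an independent copy of $x$. Since $\cos y\le1-y^2/4$ for $|y|\le2$,
$$(1-Cp)^2\le\big|\mathbb Ee^{\mathrm iN_i}\big|^2=\prod_{j\ne i}\mathbb E\cos\big(G_{ij}(x_j-x_j')\big)\le e^{-\sigma_i^2/2}.$$
Thus $\sigma_i^2\le Cp$ and $E_i\le C$. Next, $\min\{1,\mu_i^2\}\le2\mathbb E\min\{1,N_i^2\}+2\sigma_i^2\le Cp$.

If $\rho_{ij}>1/2$, Jensen's inequality conditional on $x_j$ gives
$$\mathbb E(N_i)_+^2\ge p\,\mathbb E\big(\mu_i+G_{ij}(u-p/2)\big)_+^2\ge cp,$$
which contradicts $\ell_i\le\lambda$. ∎

Unequal norms move loss between outputs. We account for this with
$$T_i=\frac{p^2}3\sum_{j\ne i}a_{ij}^2(g_j-g_i),\qquad\text{which satisfy }\ \sum_iT_i=0.$$

**Lemma 5 (One Output).** *Suppose $E_i>0$. Put $r=\sum_{j\ne i}a_{ij}^3/E_i$ and $z=\sqrt{pE_i}$. Then*
$$\ell_i-T_i\ge\frac{p^2E_i}3\Big[1-\frac r2-C(\sqrt p\,r+p+z)+\frac{cz^2}{(z+r)^2}\Big].$$

The last term penalizes interference that is spread over many features. It is what rules out large simplices.

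*Proof.* Drop the index $i$. Note that $\sigma$ is comparable to $z$, that $\kappa_g=2/3+O(\sqrt p)$, and that $\mathbb E|x_j-p/2|^3\le p/4$. By (4) and Lemma 1(a),
$$\ell\ge q\,\mathbb EN_+^2+p\big[\sigma^2+Q(\delta,\mu)-\kappa_g\mathbb E|N|^3\big].$$
Apply Lemma 1(c), and use $2\kappa_g|\mu|^3\le\mu^2/32$. This gives
$$\ell\ge\Big(q\,\mathbb EN_+^2+\frac{p\mu^2}{32}\Big)+\Big(p\sigma^2+\frac{p\delta^2}{16}\Big)-\frac{p^2E}3\Big(\frac r2+C\sqrt p\,r+Cz\Big).$$

For the first bracket, put $Z=N-\mu$. Then $\mathbb E|Z|=2\mathbb EZ_+\le2\mathbb EN_++2|\mu|$. By Cauchy–Schwarz and Lemma 1(c),
$$\mathbb E|Z|\ge\frac{\sigma^4}{\mathbb E|Z|^3}\ge\frac{cz^2}{z+r}.$$
So the first bracket is at least $cp(\mathbb E|Z|)^2\ge cp^2Ez^2/(z+r)^2$.

For the second bracket, use $g_ig_j=1+(g_j-g_i)+\delta_i(g_j+1)$ to get
$$p\sigma^2\ge T+\frac{p^2E}3\big(1-Cp-3|\delta|\big).$$
Since $p^2E|\delta|\le p\delta^2/16+4p^3E^2$ and $E\le C$, the second bracket is at least $T+(1-Cp)p^2E/3$. ∎

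Put $\omega=p^{1/13}$. Call $\{i,j\}$ a *near-digon* if $\rho_{ij}\le-1+\omega$ and $a_{ik},a_{jk}\le\omega$ for all $k\notin\{i,j\}$. Distinct near-digons are disjoint.

**Lemma 6.** *If $E_i>0$ and $i$ lies in no near-digon, then $\ell_i-T_i>\lambda F_i$.*

*Proof.* Suppose $E_i>0$ and $\ell_i-T_i\le\lambda F_i$. We show that $i$ lies in a near-digon.

Any nonnegative upper bound $U$ on $F_i$ gives $\ell_i-T_i\le p^2U/3$. Put $D=\sum_{j\ne i}a_{ij}^3(1-a_{ij})/E_i$, and note that $\psi(a)\le a^2-a^3/2-a^3(1-a)/4$. Comparing Lemma 5 with Lemma 2(b) and with Lemma 2(c) gives, respectively,
$$D+\frac{z^2}{(z+r)^2}\le C(\sqrt p\,r+p+z),\qquad\theta_i^2\le C(r+\sqrt p).\tag{7}$$
The first right side is at most $C\sqrt p$, so $z\le Cp^{1/4}r$. Substituting this back gives
$$D+\frac{pE_i}{r^2}\le C(p^{1/4}r+p).$$
If $r<p^{3/4}$, then $E_i\le Cr^2\le C\alpha_i^2$. This means $\theta_i\ge c$, which contradicts (7). Hence $r\ge p^{3/4}$ and $D\le Cp^{1/4}r$.

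As $D\ge(1-\alpha_i)r$, some $j$ has $a_{ij}\ge1-Cp^{1/4}$. By Lemma 4, $\rho_{ij}<0$. For every other $k$,
$$|\rho_{ik}+\rho_{jk}|\le\|\hat w_i+\hat w_j\|\le Cp^{1/8}.$$
Both cosines are at most $1/2$, so $a_{ik}\le2/3$. Therefore $a_{ik}^3\le3DE_i\le Cp^{1/4}$. It follows that $a_{ik},a_{jk}\le Cp^{1/12}\le\omega$. ∎

**Lemma 7.** *Let $\{i,j\}$ be a near-digon. Put $a=a_{ij}$ and $X=\sum_{k\ne i,j}(a_{ik}^2+a_{jk}^2)$. Then*
$$\ell_i+\ell_j-T_i-T_j\ge\lambda(F_i+F_j),$$
*and the inequality is strict unless $a=1$ and $X=0$.*

*Proof.* Conditioning on the other features gives $\ell_i+\ell_j=\mathbb E\Phi_a(g,t)$, with random biases $t_l=b_l+\sum_{k\ne i,j}G_{lk}x_k$ for $l\in\{i,j\}$. Put $s_l=t_l-b^*$. Lemma 4 gives $\mathbb Es_l^2\le Cp$. Since $|G_{lk}|\le2\omega$, Lemma 1(c) gives $\mathbb E|s_l|^3\le C\omega\,\mathbb Es_l^2$.

Apply Lemma 3(b) with $\eta=\sqrt\omega$. The event $\Omega=\{\max_l|s_l|>\eta\}$ has probability at most $Cp/\omega=o(1)$, and
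$$\mathbb E\big[(s_i^2+s_j^2)\mathbf 1_\Omega\big]\le\frac2\eta\,\mathbb E\big(|s_i|^3+|s_j|^3\big)\le C\eta\,\mathbb E(s_i^2+s_j^2).$$
The form $Q$ is comparable to the sum of the squares of its arguments. So $\Omega$ carries only an $o(1)$ fraction of $\sum_l\mathbb EQ(g_l-g^*,s_l)$. This sum is at least $\sum_l\operatorname{Var}s_l=(1/3+o(1))pX$.

The terms of $T_i+T_j$ coming from the pair itself cancel, and the rest is $o(1)p^2X$. Thus
$$\ell_i+\ell_j-T_i-T_j\ge\lambda-\big(\tfrac13+o(1)\big)p^2(1-a)+\big(\tfrac13-o(1)\big)p^2X.\tag{8}$$

Suppose $\pi_{ij}\ge1/5$. Then $\tau_i,\tau_j\ge1/25$, and Lemma 2(b) gives $F_i+F_j\le2\psi(a)+0.99X$. Since $\psi(1)=1/2$ and $\psi'(1)=3/4$,
$$\lambda(F_i+F_j)\le\lambda-\big(\tfrac12-o(1)\big)p^2(1-a)+0.33\,p^2X .$$
The right side of (8) exceeds this by at least $cp^2(1-a+X)$.

Suppose instead $\pi_{ij}<1/5$. Then $F_i+F_j\le4/5+X$. Since $X\le C$, the right side of (8) exceeds $\lambda(F_i+F_j)$ by at least $\lambda/5-o(1)p^2>0$. ∎

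*Proof of Theorem 1.* Put $d=n-\operatorname{rank}W$. We show by induction on $n$ that $\mathcal L\ge d\lambda$ for all $(W,b)$, with equality only for digon codes. The case $n=0$ is trivial.

Suppose that some $\ell_i>\lambda$. Conditional on $x_i$, the other outputs form a model with $n-1$ features and biases $b_k+G_{ki}x_i$. The kernel of its weight matrix has dimension at least $d-1$. By induction, $\mathcal L>\lambda+(d-1)\lambda$.

Otherwise, Lemmas 4–7 apply. An index with $E_i=0$ has $T_i=0$ and $F_i\le0$, so $\ell_i-T_i\ge\lambda F_i$. Lemmas 6 and 7 cover all other indices. Summing and using Lemma 2(a),
$$\mathcal L=\sum_i(\ell_i-T_i)\ge\lambda\sum_iF_i\ge d\lambda .$$
Equality forces every index with $E_i>0$ into a near-digon with $a=1$ and $X=0$. So $W$ is a digon code, which completes the induction.

Now $d\ge n-m$, and a digon code has exactly $d$ pairs. Its loss is the sum of the losses of its blocks. An unmatched feature has zero loss only at $(g_i,b_i)=(1,0)$. A pair has loss $\lambda$ only at the minimizer of Lemma 3(a).

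By uniqueness, that minimizer is symmetric in the two features. By (3), it has $s=b/g\in[0,1]$. For $s$ in this range, integration gives
$$\mathbb E\,x_1(x_1-x_2+s)_+=A(s),\qquad\mathbb E(x_1-x_2+s)_+^2=B(s).$$
So a symmetric pair has loss $2\big(p/3-2gA(s)+g^2B(s)\big)$. Minimizing over $g$ and then over $s$ gives the closed form. Uniqueness of $s^*$ follows from Lemma 3(a). ∎

### A.3 Proofs Related to Section 4.2

*Proof of Theorem 2.* Constants may now depend on $n$, the $I_i$ and the $f_i$. Let $\Lambda$ and $\beta^*$ be the minima of $\sum_M\lambda_{ij}$ and $\sum_M\beta_{ij}$ over matchings of size $n-m$. By Lemma 3(a), a digon code attains $\Lambda$, and $\Lambda\le\beta^*\varepsilon^2/6$.

It suffices to show that, for small $\varepsilon$, every $(W,b)$ with $\mathcal L\le\Lambda$ is a digon code with $n-m$ pairs. The remaining claims then follow block by block. Suppose that this fails along a sequence $\varepsilon\to0$.

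**Step 1: one active feature.** These inputs give $H_{g_i}(b_i)=O(\varepsilon)$ and $\mathbb E(G_{ij}u+b_i)_+^2=O(\varepsilon)$ for $j\ne i$. Hence $g_i\to1$ and $b_i\to0$. Along a subsequence, $G$ converges to a positive semidefinite matrix $G^\circ$ of rank at most $m$, with off-diagonal entries $-a_{ij}^\circ\le0$.

**Step 2: two active features.** Dividing the loss on these inputs by $\varepsilon^2$ and taking the limit gives
$$\sum_{i<j}\beta_{ij}\,\varphi(a_{ij}^\circ)\le\beta^*/6.\tag{9}$$
Join $i$ and $j$ by an edge if $a_{ij}^\circ>0$. By the Perron–Frobenius theorem, the block of $G^\circ$ on a connected component has a kernel of dimension at most one. So at least $n-m$ components are singular.

By (1) and (2), each singular component has $\sum_{i<j}\varphi(a_{ij}^\circ)\ge1/6$. Equality holds only if the component is a single edge with $a_{ij}^\circ=1$. Each singular component therefore contributes to (9) at least one sixth of its smallest edge cost $\beta_{ij}$. These cheapest edges form a matching, so all the inequalities are equalities and there are no other edges. Thus $G^\circ$ is the Gram matrix of a digon code whose matching $M$ has size $n-m$ and cost $\beta^*$.

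**Step 3: the loss near the limit.** Put
$$X=\sum_{\{i,k\}\notin M}\beta_{ik}\rho_{ik}^2,\qquad Y=\sum_{\{i,j\}\in M}\beta_{ij}(1-a_{ij}).$$
Let $X_+$ be the sum of $(\rho_{ik})_+^2$ over features $i,k$ in different pairs of $M$.

For an unmatched $k$, the variable $N_k$ tends to zero uniformly. So Lemma 1(a) gives $\ell_k\ge(1-o(1))p_k\operatorname{Var}N_k$.

For a pair, apply Lemma 3(b) with random biases, as in Lemma 7. The variables $s_l$ now tend to zero uniformly, so the indicator equals one if $\eta\to0$ slowly. The bracket belonging to feature $l$ has expectation at least
$$(1-o(1))\,p_l\operatorname{Var}s_l+\Big[\tfrac12\mathbb E(s_l)_+^2+c\varepsilon(\mathbb Es_l)^2\Big].$$
For $k$ outside the pair, Jensen's inequality gives $\mathbb E(s_l)_+^2\ge p_k\,\mathbb E\big(\mathbb Es_l+G_{lk}(u-p_k/2)\big)_+^2$. Distinguishing whether $|\mathbb Es_l|\ge G_{lk}/4$, we find that the square bracket is at least $c\varepsilon(G_{lk})_+^2$. Summing over all blocks,
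$$\mathcal L\ge\Lambda+\varepsilon^2\Big[\big(\tfrac13-o(1)\big)X-\big(\tfrac16+o(1)\big)Y\Big]+c\varepsilon X_+.\tag{10}$$

**Step 4: the rank constraint.** For $\{i,j\}\in M$, put $e=\hat w_i+\hat w_j$, so that $\|e\|^2=2(1-a_{ij})$. Choose one vector $\hat w_k$ from each of the $m$ blocks. Their Gram matrix tends to the identity and they lie in $\mathbb R^m$, so
$$\|e\|^2\le(1+o(1))\sum_k\langle e,\hat w_k\rangle^2.$$
There are three kinds of terms.

- For the block $\{i,j\}$, the inner product is $\|e\|^2/2=o(\|e\|)$.
- For an unmatched $k$, its square is at most $2(\rho_{ik}^2+\rho_{jk}^2)$.
- For another pair $\{k,l\}$, the four cosines between the two pairs sum to $\langle e,\hat w_k+\hat w_l\rangle=o(\|e\|)$. Each is at most $\sqrt{X_+}$, so each has modulus at most $3\sqrt{X_+}+o(\|e\|)$.

It follows that
$$1-a_{ij}\le(1+o(1))\sum_{k\text{ unmatched}}(\rho_{ik}^2+\rho_{jk}^2)+CX_+ .$$
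Since $M$ has minimum cost, $\beta_{ij}\le\min\{\beta_{ik},\beta_{jk}\}$ for unmatched $k$. Hence $Y\le(1+o(1))X+CX_+$, and (10) gives $\mathcal L\ge\Lambda+c\varepsilon^2X$. So $X=0$, and then $X_+=Y=0$. Thus $W$ is a digon code with matching $M$, a contradiction. ∎

### A.4 Proofs Related to Section 4.3

For $g>0$, $s\in[0,1)$ and $y=k^2$ with $k\ge0$, put $D_s(y)=(k-s)_+^3/k$, where $D_s(0)=0$. Then $\mathbb E(gku-gs)_+^2=g^2D_s(y)/3$. With $\zeta=\min\{1,s/k\}$, we have $D_s'(y)=(1-\zeta)^2(2+\zeta)/2$. Hence $D_s$ is nondecreasing and convex. Define
$$R(g,s,y)=H_g(-gs)+\tfrac23g^2D_s(y),\qquad h(y)=\inf_{g,s}R(g,s,y),\qquad y_5=\cos^2(2\pi/5).$$
The function $h$ is nondecreasing, and $0\le h(y)\le2y/3$.

**Lemma 8.** *For $0<k\le5/8$, the function $R(\cdot,\cdot,k^2)$ has a unique minimizer, which is nondegenerate and depends smoothly on $k$. With $V=V(k,s)$, it is determined by*
$$0<s<k,\qquad2(k-s)^2V=ks(1-s)^3,\qquad g=\frac V{2(1-s)(1-k)}.\tag{11}$$
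*The function $h$ is convex on $[0,25/64]$, with $h'(y_5)>0$. Moreover, $5h(y_5)<0.08<h(25/64)$.*

*Proof.* **The minimizer.** With $S=(1-s)^3+2D_s(y)$,
$$R=\frac{1-g(1-s)^2(2+s)+g^2S}3,\qquad\min_gR=\frac13-\frac{(1-s)^4(2+s)^2}{12S}.\tag{12}$$
The last expression increases in $s$ for $s\ge k$. For $s=k\zeta\in(0,k)$, its derivative is a positive multiple of $1-\Gamma$, where
$$\Gamma(k,\zeta)=\frac{2(1-\zeta)^2V}{\zeta(1-s)^3},\qquad V=2(1+s)(1-k)-s(1-s)>0 .$$
Writing $V_s=1+2s-2k$,
$$\partial_\zeta\log\Gamma=\Big(\frac{3k}{1-s}-\frac2{1-\zeta}\Big)+\Big(\frac{kV_s}V-\frac1\zeta\Big)<0.$$
The first bracket is negative because $3k<2$ and $s<\zeta$. The second is negative because $V-sV_s=2-2k-s^2>0$. So $\Gamma$ decreases from $\infty$ to $0$, and $\Gamma=1$ has a unique root $\zeta(k)$, which is simple. This proves uniqueness, nondegeneracy and smoothness.

At the root, $S=(1-s)^3(2+s)(1-k)/V$. This gives (11). Together with the envelope theorem, it also gives
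$$h(k^2)=\frac13-\frac{(1-s)(2+s)V}{12(1-k)},\qquad h'(k^2)=\frac{\zeta(2+\zeta)(1-s)V}{24(1-k)^2}>0.\tag{13}$$

**The root increases with $k$.** At fixed $\zeta$, the derivative $\partial_k\Gamma$ has the sign of $\zeta(7+4s+s^2)-(2+8s+2s^2)$, which decreases in $s$. It is positive in two regions.

- If $k\le1/2$ and $\zeta\ge3/5$, it is at least $3\zeta-2+\frac32\zeta^2+\frac14\zeta^3>0$.
- If $k\le5/8$ and $\zeta\ge5/8$, it is at least $2\zeta-2+\frac{55}{32}\zeta^2+\frac{25}{64}\zeta^3>0$.

Since $\Gamma(0,3/5)=16/15>1$, the root lies in the first region for $k\le1/2$. Since $\Gamma(1/2,5/8)>1$, it lies in the second for $1/2\le k\le5/8$. Thus $\zeta(k)$ increases. As $\Gamma(5/8,4/5)=0.7$, it stays in $[3/5,4/5]$.

**Convexity.** It now suffices to show that the formula for $h'$ in (13) increases in each variable for $k\le5/8$ and $\zeta\in[3/5,4/5]$. Its logarithmic derivative in $\zeta$ is
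$$\frac1\zeta+\frac1{2+\zeta}-\frac k{1-s}+\frac{kV_s}V .$$
This is positive because $k/(1-s)\le5/4\le1/\zeta$ and $V_s\ge1/2$.

For the dependence on $k$, put $\nu=(1-s)/(1-k)\le5/3$. Then $(1-s)V/(1-k)^2=2(1+s)\nu-s\nu^2$. This increases in both $s$ and $\nu$ when $s<1$ and $\nu<2$. At fixed $\zeta$, both $s$ and $\nu$ increase with $k$.

**The two values.** For $y=y_5$ we have $k<0.3091$. Taking $s=1/5$ in (12) gives $S<0.5205$, and so $h(y_5)<0.016$.

For $k=5/8$ we have $\Gamma(5/8,0.72)>1.09$, so the optimal $s$ exceeds $0.45$. At this $k$, the polynomial $(1-s)(2+s)V$ has derivative $-\frac14-(1-\frac32s)^2-4s^3<0$, and its value at $s=0.45$ is $1.1319$. By (13), $h(25/64)>1/3-1.1319/4.5>0.08$. ∎

*Proof of Theorem 3.* Splitting by the number of active features gives
$$\mathcal L=q^5\sum_i(b_i)_+^2+pq^4K+p^2L_2,\qquad K=\sum_i\Big[H_{g_i}(b_i)+\sum_{j\ne i}\mathbb E(G_{ij}u+b_i)_+^2\Big].$$
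Here $L_2\ge0$. By (4) and Lemma 1(a), near any point with nonzero columns, $L_2$ is bounded and has a Lipschitz gradient, uniformly in $p$. The regular pentagon with parameters $(g_5,-s_5g_5)$ has $K=K_5:=5h(y_5)$.

**Step 1: the pentagon minimizes $K$ on $\{b\le0\}$.** Suppose $b\le0$ and $K\le K_5<0.08$. Then every $H_{g_i}(b_i)<1/3$, so $g_i>0$ and $s_i=-b_i/g_i\in[0,1)$. Order the directions cyclically, with angular gaps $\vartheta_i\ge0$ summing to $2\pi$. Put
$$y_i=\frac{(G_{i,i-1})_+^2+(G_{i,i+1})_+^2}{2g_i^2}.$$
By convexity of $D_{s_i}$, the $i$-th summand of $K$ is at least $R(g_i,s_i,y_i)\ge h(y_i)$. So Lemma 8 forces $y_i<25/64$. Convexity of $h$ then gives
$$K-K_5\ge h'(y_5)\Big(\sum_iy_i-5y_5\Big)+\sum_i\big[R(g_i,s_i,y_i)-h(y_i)\big].\tag{14}$$

Let $\chi(\vartheta)=\cos^2\vartheta$ for $\vartheta\le\pi/2$, and $\chi(\vartheta)=0$ otherwise. Then
$$\sum_iy_i\ge\sum_i\chi(\vartheta_i)\Big(1+\frac{(g_i-g_{i+1})^2}{2g_ig_{i+1}}\Big).\tag{15}$$
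The function $\chi$ is concave on $[0,\pi/4]$ and convex beyond, with $\chi''(2\pi/5)>0$. Its tangent at $2\pi/5$ takes a value below $0.84<\chi(0)$ at zero. So $\chi$ lies above this tangent and touches it only at $2\pi/5$. Hence $\sum_iy_i\ge5y_5$, with equality only if all gaps are equal and all norms are equal. By (14) and Lemma 8, $(W,b)$ is the stated pentagon.

**Step 2: quadratic growth.** Use the coordinates $(g_i,b_i,\vartheta_i)$ subject to $\sum_i\vartheta_i=2\pi$. Near the pentagon, (15) shows that the first term on the right of (14) is at least
$$c\sum_i\big[(\vartheta_i-2\pi/5)^2+(g_i-g_{i+1})^2\big].$$
This quantity also controls $\sum_i(y_i-y_5)^2$. By nondegeneracy, the second term controls the squared distance from each $(g_i,s_i)$ to the minimizer of $R(\cdot,\cdot,y_i)$, which is smooth in $y_i$. So $K-K_5$ is at least a constant times the squared distance to the pentagon.

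Since $0<s_5<\cos(2\pi/5)$, the function $K$ is smooth near the pentagon. Its Hessian there is therefore positive definite.

**Step 3: positive $p$.** Any $(W,b)$ whose loss is at most that of the limiting pentagon satisfies $\sum_i(b_i)_+^2=O(p)$ and $K\le K_5+O(p)<0.1$. Such parameters are bounded. Indeed, $H_g(b)<0.1$ forces $0.7g+b>0$. Then $(gu+b)_+\ge g(u-0.7)_+$, which bounds $g$ and hence $b$.

So global minimizers exist. By Step 1, after relabeling, their coordinates converge to those of the pentagon as $p\to0$. On a fixed small ball about that point, all biases are negative and
$$\frac{\mathcal L}{pq^4}=K+\frac p{q^4}L_2 .$$
By Step 2, this function is strongly convex on the ball for small $p$. Thus the ball contains exactly one global minimizer. The cyclic shift of the indices preserves both the ball and the loss, so it fixes this minimizer. Its gaps, its norms and its biases are therefore each constant in $i$. ∎
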